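# Sharp Positivity Thresholds and Edge Steepness Limits for PET Image Reconstruction with the Relative Difference Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigated when positron emission tomography (PET) images reconstructed with the relative difference prior (RDP) contain zeros, and how steeply they can fall. The RDP is singular where two neighboring pixels vanish, and convergence theory has avoided this by adding a constant $\epsilon$ to its denominator. We have found a sharp threshold $\beta_c=s(1+\gamma)^2/(4\cdot3^{d-1})$ for the penalty weight, where $s$ is the sensitivity, $\gamma$ the edge parameter and $d$ the dimension. For $\epsilon=0$ and $\beta>\beta_c$, a reconstruction that is positive on one patch of explicit size is positive everywhere and unique, for any scanner and any data. Its fastest sustained decay along a grid axis is by the factor $(\Theta-1)/(\Theta+1)$ per pixel, where $\Theta=2\sqrt{3^{d-1}\beta/s}-\gamma$. This rate is attained, and the exact rate in every other direction is determined as well. Below $\beta_c$, an arbitrarily bright region can drop to zero in one pixel. A second, smaller sharp threshold excludes enclosed zero regions. Without the patch assumption, the weight that forces positivity is bounded independently of the image size in 2D, but is proportional to the number of voxels in 3D.

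## I. Introduction

Positron emission tomography (PET) images often have to show a region with almost no uptake next to an intense one. Such regions are affected by the nonnegativity constraint, and unpenalized maximum-likelihood solutions are known to be sparse when the data are inconsistent [1], [2]. Penalized likelihood models are used to suppress this behavior. The relative difference prior (RDP) of Nuyts *et al.* [3] is the penalty in the clinical Q.Clear method [4], and it is the benchmark for recent fast algorithms [5], [6].

The RDP is not differentiable where two neighboring pixels are both zero. Guo *et al.* [7] therefore included a constant $\epsilon>0$ in its denominator and proved that the objective function is then strictly convex with a Lipschitz gradient. From these properties they obtained convergence of block sequential regularized expectation maximization (BSREM) [8] with subiteration-dependent preconditioners (SDP-BSREM). This raises a question about the model itself. *Does the reconstruction ever reach the singularity that $\epsilon$ was introduced to remove, and if it does not, how steeply can it approach it?*

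The existing tools do not answer this question. Local impulse responses [9] describe small perturbations, whereas the question concerns unbounded contrast. The closest earlier result is for the roughness penalty of Good and Gaskins [10], whose one-dimensional density estimate is the square of a positive exponential spline [11]. That penalty has an infinite derivative at zero. The gradient of the RDP is bounded, and so its reconstructions can have zeros. To our knowledge, no data-independent positivity criterion or steepness bound has been given for the RDP.

In the present study, we answer the question for the model of [7] in two and three dimensions, for every nonnegative system matrix. We obtain the exact threshold for positivity to spread from a patch, the exact decay rate above it, and the exact threshold for enclosed zeros. The lower bound is explicit, is uniform in $\epsilon\ge0$, and holds up to the boundary of the image. We also show that 2D and 3D reconstructions behave differently when no patch is assumed.

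We use three ideas from other areas. Barrier functions come from the theory of maximum principles and dead cores [12]. The role of flat fronts is analogous to that of stable directions in threshold growth models [13], [14]. The difference between 2D and 3D rests on the recurrence and transience of random walks [15].

The paper has five sections. Section II describes the model and a comparison principle. Section III contains the main results, Section IV evaluates them for the usual edge parameter, and Section V concludes. Longer proofs are given in two appendices.

## II. Methodology

### A. RDP Regularized PET Image Reconstruction Model

Let $d\in\{2,3\}$ and $m:=3^{d-1}$. The image grid is $\Omega:=\prod_{i=1}^d\{1,\dots,n_i\}$ with $n_i\ge2$, and $q:=|\Omega|$. We use the 8-point or 26-point neighborhood
$$N_j:=\{k\in\Omega:\|k-j\|_\infty=1\}.$$
An *edge* is an unordered pair of neighbors. A pixel is *interior* if it has $3^d-1$ neighbors, and is a *boundary* pixel otherwise.

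Let $A\in\mathbb R_+^{p\times q}$ be the system matrix, $g\in\mathbb R_+^p$ the data, and $\eta\in\mathbb R_{++}^p$ the mean background. The sensitivities $s_j:=(A^\top\mathbf 1)_j$ are assumed positive. For $\beta>0$, $\gamma\ge0$ and $\epsilon\ge0$, the objective function is $\Phi:=F+\beta R$, where
$$F(f):=\langle Af,\mathbf 1\rangle-\langle\ln(Af+\eta),g\rangle,\qquad R(f):=\sum_{j\in\Omega}\sum_{k\in N_j}\frac{(f_j-f_k)^2}{f_j+f_k+\gamma|f_j-f_k|+\epsilon},$$
with $0/0:=0$. This is the model of [7], with $\epsilon=0$ also allowed. A *reconstruction* is any minimizer $f$ of $\Phi$ on $\mathbb R_+^q$. One exists because $\Phi$ is continuous and coercive.

We write $y:=f+\epsilon/2$ and
$$\varphi(x,z):=\frac{(x-z)^2}{x+z+\gamma|x-z|},$$
so that $R(f)=2\sum_{\{j,k\}}\varphi(y_j,y_k)$, the sum being over edges. We also write
$$F_j:=\frac{\partial F}{\partial f_j}(f)=s_j-\Big(A^\top\frac{g}{Af+\eta}\Big)_j\le s_j .$$
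A pixel is *silent* if $(A^\top g)_j=0$, that is, if no recorded count can have come from it. At a silent pixel, $F_j=s_j$.

### B. Optimality Conditions

For $\tau\in[-\infty,\infty]$, define
$$\omega(\tau):=\frac{\tanh(\tau/2)}{1+\gamma|\tanh(\tau/2)|},\qquad \psi:=\omega^2,\qquad \rho:=2\omega-\gamma\omega|\omega|+\omega^2 .$$
Let $b:=1/(1+\gamma)$ and $a:=b+2b^2\le3b$. The next lemma is proved in Appendix A.

**Lemma 1.**

(a) *The function $\varphi$ is convex and positively homogeneous on $\mathbb R_+^2$, and $\partial_1\varphi(x,z)=-\rho(\ln(z/x))$ off the origin. For every $\tau\in[-\infty,\infty]$,*
$$\varphi(x,z)\ge-\rho(\tau)x-\rho(-\tau)z, \tag{1}$$
*with equality at the origin and when $z/x=e^\tau$.*

(b) *The function $\rho$ increases from $-b$ to $a$, with $0<\rho'\le32/27$ on $\mathbb R$ and $|\rho(\tau)-\rho(\tau')|\le4|\omega(\tau)-\omega(\tau')|$. Moreover, $\rho(\tau)+\rho(-\tau)=2\psi(\tau)$, and $\rho\ge3\psi$ on $[0,\infty]$.*

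(c) *$b(\sqrt x-\sqrt z)^2\le\varphi(x,z)\le2(\sqrt x-\sqrt z)^2$.*

The identity $\rho(\tau)+\rho(-\tau)=2\psi(\tau)$ drives all the results below. It says that an edge pulls its darker pixel up more strongly than it pulls its brighter pixel down. On a steep slope, this excess can exceed the downward pull of the data, which is at most $s_j$.

For $v:\Omega\to\mathbb R$, let
$$(\mathcal Lv)_j:=\sum_{k\in N_j}\rho(v_k-v_j).$$
For $Z\subset\Omega$ and $h\ge0$ supported on $Z$, let $\nu_j:=|N_j\setminus Z|$ and
$$J_Z(h):=\sum_{j\in Z}\Big(\frac{F_j}{2\beta}-a\nu_j\Big)h_j+\sum_{\{j,k\}\subset Z}\varphi(h_j,h_k).$$

**Lemma 2.**

(a) *If $f$ is a reconstruction and $y_j>0$, then $(\mathcal L\ln y)_j\le F_j/(2\beta)$, with equality if $f_j>0$.*

(b) *If $\epsilon=0$ and $Z$ is the zero set of a reconstruction, then $J_Z(h)\ge0$ for all $h\ge0$ supported on $Z$.*

(c) *Let $\epsilon=0$ and let $Z$ be a set of silent pixels. If $f\ge0$ vanishes on $Z$ and $h\ge0$ is supported on $Z$, then $\Phi(f+h)\ge\Phi(f)+2\beta J_Z(h)$.*

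*Proof.* If $y_j>0$, Lemma 1(a) gives $\partial\Phi/\partial f_j=F_j-2\beta(\mathcal L\ln y)_j$, which yields (a). In (b), the derivative of $\Phi$ in the direction $h$ is $2\beta J_Z(h)$, because $\varphi$ is homogeneous and $\partial_1\varphi(0,z)=-a$ for $z>0$. In (c), we have $F(f+h)-F(f)=\sum_js_jh_j$. On the edges leaving $Z$, inequality (1) with $\tau=\infty$ gives $\varphi(h_j,f_k)\ge\varphi(0,f_k)-ah_j$. ∎

Our examples use the diagonal system $A=sI$, which represents perfect localization of each count. For this system,
$$f_j+\eta_j\ge\frac{s\,g_j}{s+2\cdot3^d\beta},\qquad \max_jf_j\le\max_jg_j. \tag{2}$$
Indeed, Lemma 2(a), or Lemma 2(b) with $h=\mathbf 1_{\{j\}}$, gives $F_j\ge-2\cdot3^d\beta$. At a positive maximum of $f$, Lemma 2(a) gives $F_j\le0$.

### C. Comparison Principle

**Lemma 3.** *Let $f$ be a reconstruction, $W\subset\Omega$ and $v:\Omega\to\mathbb R$.*

(a) *If $(\mathcal Lv)_j>F_j/(2\beta)$ on $W$ and $y\ge e^v$ off $W$, then $y\ge e^v$ on $\Omega$.*

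(b) *Suppose that $(\mathcal Lv)_j<F_j/(2\beta)$ and $e^{v_j}\ge\epsilon/2$ on $W$. If $y\le e^v$ at the pixels outside $W$ that have a neighbor in $W$, then $y\le e^v$ on $W$.*

*Proof.* (a) We first show that $y>0$. Otherwise $\epsilon=0$, and the zero set $Z$ is a nonempty subset of $W$. Take $h=e^v\mathbf 1_Z$. On the edges inside $Z$ we use the equality case of (1), and on the edges leaving $Z$ we use $\rho\le a$. This gives
$$J_Z(h)\le\sum_{j\in Z}\Big(\frac{F_j}{2\beta}-(\mathcal Lv)_j\Big)h_j<0,$$
contrary to Lemma 2(b).

Suppose now that $\ln y-v$ has a negative minimum at $j$. Then $j\in W$. Since $\rho$ is increasing, $(\mathcal L\ln y)_j\ge(\mathcal Lv)_j$, which contradicts Lemma 2(a).

(b) Suppose that the maximum of $ye^{-v}$ over $W$ exceeds $1$ and is attained at $j$. Then $f_j>0$, and $y_k/y_j\le e^{v_k-v_j}$ for all $k\in N_j$. Hence $F_j/(2\beta)=(\mathcal L\ln y)_j\le(\mathcal Lv)_j$, a contradiction. ∎

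## III. Positivity and Decay of RDP Reconstructions

For $s>0$, define
$$\beta_c(s):=\frac{s(1+\gamma)^2}{4m},\qquad \Theta:=2\sqrt{\frac{m\beta}{s}}-\gamma .$$
Then $\beta>\beta_c(s)$ if and only if $\Theta>1$. In that case we set
$$K_*:=\ln\frac{\Theta+1}{\Theta-1},$$
which is the unique positive solution of $2m\psi(K_*)=s/(2\beta)$.

We first state a lattice inequality, whose proof is in Appendix A. It shows that, among slopes with the same largest component, those along a grid axis receive the weakest upward pull. It covers boundary pixels as well.

**Lemma 4.** *Let $K>0$ and $I\subset\{1,\dots,d\}$, and let $E_I$ be the set of $e\in\{-1,0,1\}^d$ with $e_i\ge0$ for all $i\in I$. If $\|\xi\|_\infty=K$ and $\xi_i=K$ for all $i\in I$, then*
$$\sum_{e\in E_I}\rho(\langle e,\xi\rangle)\ge2m\psi(K).$$

We can now prove the main lower bound.

**Theorem 5.** *Let $f$ be a reconstruction, with any $\epsilon\ge0$. Let $s>0$ satisfy $F_j\le s$ for all $j$; the choice $s=\max_js_j$ is admissible for all data. Suppose that $\beta>\beta_c(s)$ and $K>K_*$, and let $r$ be an integer with*
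$$r\ge\frac{3(d-1)K}{5\,(\psi(K)-\psi(K_*))}. \tag{3}$$
*Then, for every cube $Q=\{j\in\mathbb Z^d:\|j-c\|_\infty\le r\}\subset\Omega$ with center $c\in\Omega$,*
$$y_j\ge e^{-K\|j-c\|_1}\min_Qy\qquad\text{for all }j\in\Omega. \tag{4}$$
*In particular, if $\epsilon=0$ and $f$ is positive on $Q$, then $f$ is positive on $\Omega$.*

*Proof.* We may assume that $\min_Qy>0$. Let $V(t):=Kt^2/(2r)$ for $|t|\le r$ and $V(t):=K(|t|-r/2)$ otherwise. Put
$$v_j:=\ln\min_Qy-\sum_{i=1}^dV(j_i-c_i).$$
Then $y\ge e^v$ on $Q$.

Fix $j\notin Q$ and let $\xi_i:=-V'(j_i-c_i)$. Some coordinate $i_0$ has $|j_{i_0}-c_{i_0}|\ge r+1$. Hence $\|\xi\|_\infty=K$, and $V$ is affine within distance $1$ of $j_{i_0}-c_{i_0}$. Since $0\le V''\le K/r$, every offset $e\in\{-1,0,1\}^d$ satisfies
$$v_{j+e}-v_j\ge\langle e,\xi\rangle-\frac K{2r}\sum_{i\ne i_0}e_i^2 .$$

Because $Q\subset\Omega$, we have $\xi_i=K$ if $j_i=1$ and $\xi_i=-K$ if $j_i=n_i$. After reflecting coordinates, the offsets available at $j$ therefore form a set $E_I$ as in Lemma 4. That lemma, the bound $\rho'\le32/27$ and the bound $\sum_ee_i^2\le2m$ give
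$$(\mathcal Lv)_j\ge2m\Big(\psi(K)-\frac{16(d-1)K}{27r}\Big)>2m\psi(K_*)=\frac s{2\beta}.$$
The strict inequality follows from (3) and $16/27<3/5$. Lemma 3(a) now gives $y\ge e^v$ on $\Omega$, and $V(t)\le K|t|$ yields (4). ∎

We next show that neither $\beta_c$ nor $K_*$ can be improved.

**Theorem 6.** *Let $1\le l<n_1$ and $W:=\{j\in\Omega:j_1>l\}$. Suppose that $F_j\ge s>0$ on $W$, as is the case for any scanner if $W$ is silent and $s_j\ge s$ there. Let $Y$ be the maximum of $y$ on the layer $j_1=l$.*

(a) *If $\beta>\beta_c(s)$ and $0<K<K_*$, there are $L$ and $C$, depending only on $d,\gamma,\beta/s$ and $K$, such that*
$$y_j\le\max\{e^{-Kn}Y,\ C\epsilon\}\qquad\text{whenever }1\le n\le n_1-l-L\text{ and }j_1\ge l+n .$$

(b) *If $\beta<\beta_c(s)$, there are $L$ and $C$, depending only on $d,\gamma$ and $\beta/s$, such that $y\le C\epsilon$ on $W$ provided that $n_1-l>L$. For $\epsilon=0$, the reconstruction then vanishes on $W$, however large $Y$ is.*

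*Proof.* (a) Choose an integer $L$ with $m(2\psi(K)+4/L)<s/(2\beta)$. Define $\tau_i:=K$ for $i\le n$, and define the next $L$ values by
$$\omega(\tau_{n+i})=(1-i/L)\,\omega(K),\qquad 1\le i\le L.$$
Set $\tau_i:=0$ for $i>n+L$. Let $v$ be constant on each layer, and let it drop by $\tau_i$ from layer $l+i-1$ to layer $l+i$.

On the last layer, $\mathcal Lv=0$. A pixel in any other layer $l+i$ has the same number $m'\le m$ of neighbors in each adjacent layer. By Lemma 1(b),
$$(\mathcal Lv)_j=m'\big(\rho(\tau_i)-\rho(\tau_{i+1})+2\psi(\tau_{i+1})\big)\le m\big(4/L+2\psi(K)\big)<\frac s{2\beta}.$$
Let $C:=\frac12\exp(\tau_{n+1}+\dots+\tau_{n+L})$. Normalize $v$ so that the value of $e^v$ on layer $l+n$ is any number larger than $\max\{e^{-Kn}Y,C\epsilon\}$. Lemma 3(b) then applies, and the claim follows because $v$ is nonincreasing in $j_1$.

(b) Here $2mb^2<s/(2\beta)$, so a single $L$ serves for every $K>0$. The constant $C$ stays bounded as $K\to\infty$, since $\omega(\tau_{n+i})\le(1-1/L)b$ for $i\ge1$. Take $n=1$ in the argument above and let $K\to\infty$. ∎

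To see the sharpness, take $\epsilon=0$, $A=sI$ and constant $\eta$. Let $g$ be a large constant on the first $l$ layers and zero on $W$. By (2), $f$ is bounded above and below on the first $l$ layers by positive constants that do not depend on $n_1$. For large $n_1$, Theorem 6 shows that (4) fails for any $K<K_*$, and that positivity fails for any $\beta<\beta_c$, whatever the size of the patch.

The same method gives the exact decay rate in every direction. Define
$$H(\xi):=\sum_{e\in\{-1,0,1\}^d}\psi(\langle e,\xi\rangle),\qquad \mathcal W:=\Big\{\xi:H(\xi)\le\frac s{2\beta}\Big\},\qquad \|x\|_*:=\max_{\xi\in\mathcal W}\langle\xi,x\rangle .$$
By symmetry, $H(\xi)=\sum_e\rho(\langle e,\xi\rangle)$. For $\beta>\beta_c(s)$, Lemma 4 gives $\mathcal W\subset[-K_*,K_*]^d$. Thus $\|\cdot\|_*$ is a norm, and its value at each coordinate unit vector is $K_*$. The following theorem describes the halo around a localized source. Its proof is in Appendix B.

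**Theorem 7.** *Let $\epsilon=0$, $s_j=s$ for all $j$, and $\beta>\beta_c(s)$. Let $K$, $r$ and $Q$ be as in Theorem 5. Suppose that $f>0$ on $Q$ and that all pixels outside $Q$ are silent. Let $\Delta$ be the Euclidean distance from $c$ to the boundary pixels. For each $\theta\in(0,1)$ there is a constant $C$, depending only on $\theta,K,r,d,\gamma$ and $\beta/s$, such that*
$$e^{-C-(1+\theta)\|x\|_*}\min_Qf\ \le\ f_{c+x}\ \le\ e^{C-(1-\theta)\|x\|_*}\max_Qf$$
*for all $x\in\mathbb Z^d$ with $C(\|x\|_2+1)\le\Delta$.*

We now return to the purpose of $\epsilon$ in [7]. Without $\epsilon$, uniqueness can fail. Let one bin with unit entries see two nonadjacent interior pixels and hold a large count. Give every other pixel its own empty bin with a unit entry. If $\beta\le1/(4a)$, Lemma 2(c) shows that the minimum is attained by images supported on the two pixels. On such images, $\Phi$ depends only on the sum of the two values, so there is a segment of minimizers.

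Theorem 5 rules this out. To state the consequence, we recall the SDP-BSREM iteration [7]:
$$f^{k,i}=P_t\big(f^{k,i-1}-\lambda_k\,\mathrm{diag}(\alpha^{k,i})S(f^{k,i-1})\nabla\Phi_i(f^{k,i-1})\big),\qquad i=1,\dots,M,$$
with $f^{k+1,0}=f^{k,M}$. Here $\Phi_i$ is the fidelity term of the $i$th subset plus $\beta R/M$, and $S(f)_{jj}=\min\{f_j,U-f_j\}/p_j$ with $p_j>0$. The operator $P_t$ replaces entries $\le0$ by $t$ and entries $\ge U$ by $U-t$, where $0<t<U$.

**Corollary 8.** *Let $\epsilon=0$. Suppose that a reconstruction $f^*$ satisfies the hypotheses of Theorem 5 and is positive on $Q$. Then $f^*$ is the only reconstruction, $\nabla\Phi(f^*)=0$, and $\nabla^2\Phi(f^*)$ is positive definite.*

*Suppose also that $U>\max_jf_j^*$, $\lambda_k>0$, $\sum_k\lambda_k=\infty$ and $\sum_k\lambda_k^2<\infty$. Assume that, for every $i$, the vectors $\alpha^{k,i}$ converge to the same positive vector $\alpha$, with $\sum_k\lambda_k\|\alpha^{k,i}-\alpha\|<\infty$. Then SDP-BSREM converges to $f^*$ from every point of $(0,U)^q$.*

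The proof is in Appendix B.

A zero region surrounded by activity is excluded at a smaller weight. Define
$$\beta_h(s):=\frac{s(1+\gamma)^2}{2(3^d-1)}<\beta_c(s).$$

**Theorem 9.** *Let $\epsilon=0$.*

(a) *If $F_j\le s$ for all $j$ and $\beta>\beta_h(s)$, then every connected component of the zero set of a reconstruction contains a boundary pixel.*

(b) *If $\beta<\beta_h(s)$, there is a finite nonempty set $Z_0\subset\mathbb Z^d$ with the following property. If a translate of $Z_0$ consists of silent interior pixels with $s_j\ge s$, then every reconstruction vanishes on it.*

*Proof.* (a) Suppose that a component of the zero set $Z$ contains only interior pixels, and let $j$ be its lexicographically first pixel. Then $\nu_j\ge(3^d-1)/2$. Since $a-b=2b^2$,
$$J_Z(\mathbf 1_{\{j\}})\le\frac s{2\beta}-a\nu_j+b(3^d-1-\nu_j)\le\frac s{2\beta}-(3^d-1)b^2<0 .$$
This contradicts Lemma 2(b).

(b) Let $E^+$ contain one offset from each pair $\pm e\ne0$, and take the Minkowski sum
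$$Z_0:=\sum_{e\in E^+}\{0,e,\dots,Le\}.$$
We use the same symbol for its translate. In each direction $e\in E^+$, the set $Z_0$ splits into maximal runs $x_1,\dots,x_n$ with $n>L$. Extend each run by the outside pixels $x_0$ and $x_{n+1}$, and define $\tau_0,\dots,\tau_n$ by $\omega(\tau_i)=b(2i/n-1)$. In particular, $\tau_0=-\infty$ and $\tau_n=\infty$.

Let $f$ be a reconstruction, and let $f^0$ be obtained from it by setting its values on $Z_0$ to zero. Apply (1) with $\tau_i$ to the ordered pair $(x_i,x_{i+1})$. For $f^0$, each of these inequalities is an equality. By Lemma 1(b),
$$\rho(\tau_i)+\rho(-\tau_{i-1})\le2b^2+8/L.$$
Every edge that meets $Z_0$ lies in exactly one extended run. Summing over these edges gives
$$\Phi(f)-\Phi(f^0)\ge\big(s-\beta(3^d-1)(2b^2+8/L)\big)\sum_{j\in Z_0}f_j .$$
The coefficient is positive for large $L$, so $f=f^0$. ∎

By (2), the zero region in (b) can be completely surrounded by positive pixels. Hence $\beta_h$ is sharp.

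Finally, we remove the patch assumption. For $\epsilon=0$, let $B(\Omega)$ be the infimum of all $B>0$ with the following property: for every $\beta>B$, every system matrix with $s_j\le1$, and all data, each reconstruction is either identically zero or positive everywhere. We write
$$D(w):=\sum_{\{j,k\}}(w_j-w_k)^2.$$
The following lemma is proved in Appendix B.

**Lemma 10.** *There are absolute constants $C_0$ and $n_0$ with the following property. Let $\Omega\subset\mathbb Z^3$ be a cube of side at least $n_0$, and let $c$ be a voxel nearest to its center. Then every $w:\Omega\to\mathbb R$ satisfies*
$$4\sum_{\|j-c\|_\infty\le1}w_j^2\le D(w)+\frac{C_0}q\sum_{j\in\Omega}w_j^2 .$$

**Theorem 11.**

(a) *If $d=2$, then $B(\Omega)$ is bounded by a constant that depends only on $\gamma$.*

(b) *If $d=3$ and $\Omega$ is a cube of side at least $n_0$, then*
$$\frac{(1+\gamma)q}{2C_0}\le B(\Omega)\le\frac{(1+\gamma)q}2 .$$

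*Proof.* Suppose that the zero set $Z$ of a reconstruction is neither empty nor all of $\Omega$. Then some $c\in Z$ has $\nu_c\ge1$. Lemma 2(b) with $h=\mathbf 1_Z$ gives $0\le q/(2\beta)-a$. Since $a\ge b$, this proves the upper bound in (b).

For (a), let $\Lambda_k:=\sum_{i=1}^k1/i$ with $\Lambda_0:=0$, and define
$$\chi_j:=\max\{0,\ 1-\Lambda_{\|j-c\|_\infty}/\Lambda_\ell\}. \tag{5}$$
At most $24k$ edges join the pixels at distances $k-1$ and $k$ from $c$. Hence $D(\chi)\le24/\Lambda_\ell$. By Lemmas 1(c) and 2(b),
$$0\le J_Z(\chi^2\mathbf 1_Z)\le\frac{2\ell^2}{\beta}+\frac{48}{\Lambda_\ell}-a .$$
Choosing $\ell$ with $\Lambda_\ell\ge96/a$ gives $\beta\le4\ell^2/a$.

For the lower bound in (b), take $A=I$ and put a large count at a central voxel $c$, with no counts elsewhere. By (2), $f_c>0$. Let $Z:=\Omega\setminus\{c\}$, let $h\ge0$ be supported on $Z$, and put $w:=\sqrt h$. The edges inside $Z$ contribute $D(w)-\sum_{j\in N_c}w_j^2$ to $D(w)$. Lemma 1(c), the bound $a\le3b$ and Lemma 10 give
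$$J_Z(h)\ge\frac1{2\beta}\sum_jw_j^2+b\Big(D(w)-4\sum_{j\in N_c}w_j^2\Big)\ge\Big(\frac1{2\beta}-\frac{bC_0}q\Big)\sum_jh_j .$$
If $\beta<(1+\gamma)q/(2C_0)$, Lemma 2(c) shows that every reconstruction is supported on the single voxel $c$. ∎

## IV. Numerical Examples

This section evaluates the formulas of Section III for $\gamma=2$, the value used in [6] and in the simulations of [7]. No reconstructions were run.

In 2D, the thresholds are $\beta_h=9s/16$ and $\beta_c=3s/4$. In 3D, they are $\beta_h=9s/52$ and $\beta_c=s/4$. Table I lists the steepest sustained decay along an axis.

**Table I. Limiting decay for $\gamma=2$**

| $\beta/s$ in 2D | $\beta/s$ in 3D | Factor $e^{-K_*}$ per pixel | Pixels per tenfold drop |
|---|---|---|---|
| $4/3$ | $4/9$ | $1/3$ | 2.1 |
| $3$ | $1$ | $3/5$ | 4.5 |
| $12$ | $4$ | $9/11$ | 11.5 |

For example, let $d=2$ and $\beta=3\max_js_j$. With $K=\ln4$, condition (3) allows $r=18$. Thus any reconstruction with $\epsilon=0$ that is positive on one $37\times37$ patch is unique and positive everywhere. It is bounded below by $4^{-\|j-c\|_1}$ times its minimum on the patch.

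The ratio $\beta/s$ must be computed with the projector actually used. When counts are recorded throughout the field of view, $\max_jF_j$ is smaller than $\max_js_j$. Theorem 5 can then be applied with the smaller value, which gives a stronger bound.

## V. Conclusion

In this paper, we have determined when RDP reconstructions can reach the singularity of the prior. Below $\beta_c$, the RDP can reproduce a flat edge of infinite contrast. Above $\beta_c$, every sufficiently large active region spills into its surroundings with at least an exponential tail, whose limiting rate is known exactly. In that regime the model with $\epsilon=0$ has a unique minimizer, the nonnegativity constraint is inactive, and SDP-BSREM converges.

We have not decided the cases $\beta=\beta_c$ and $\beta=\beta_h$. The constants in Theorem 11 are far from practical, and its 3D example uses an idealized diagonal system. We have also not treated the distance-dependent and spatially varying weights used in [5] and [6].

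## Appendix A

This appendix contains the proofs of Lemmas 1 and 4.

*Proof of Lemma 1.* For $\tau=\ln(z/x)$, we have $\omega(\tau)=(z-x)/(x+z+\gamma|x-z|)$. Differentiating $\varphi$ gives
$$\partial_1\varphi=-2\omega+\gamma\omega|\omega|-\omega^2=-\rho.$$
With $t=\tanh(\tau/2)$,
$$\frac{d\rho}{d\omega}=\frac{2(1+t)}{1+\gamma|t|}\in[0,4],\qquad \rho'(\tau)=\frac{(1+t)(1-t^2)}{(1+\gamma|t|)^3}\in\Big(0,\frac{32}{27}\Big].$$
Hence $\varphi(\cdot,1)$ is convex. By homogeneity and continuity, $\varphi$ is convex on $\mathbb R_+^2$. Its tangent planes pass through the origin, which gives (1).

The limits of $\rho$ follow from $\omega(\pm\infty)=\pm b$, and the even part of $\rho$ is $\omega^2$. For $\tau\ge0$,
$$\rho-3\psi=\omega\big(2-(\gamma+2)\omega\big)\ge0,$$
since $(\gamma+2)b\le2$.

Part (c) follows from $x+z\le(\sqrt x+\sqrt z)^2\le2(x+z)$ and $|x-z|\le x+z$. ∎

*Proof of Lemma 4.* We first show that
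$$\psi(t)+\psi(K+t)+\psi(K-t)\ge2\psi(K)\qquad\text{for all }t\in\mathbb R. \tag{6}$$
By symmetry we may take $t\ge0$. The case $t\ge K$ follows from monotonicity.

For $0\le t<K$, put
$$x:=\tanh(t/2),\quad z:=\tanh(K/2),\quad P:=1+\gamma z,\quad T:=z+\gamma,\quad \delta:=P-zT=1-z^2.$$
The addition formula for $\tanh$ gives
$$\omega(K\pm t)=\frac{z\pm x}{P\pm xT}=\omega(K)\pm u_\pm,\qquad u_\pm:=\frac{u\,\delta}{P\pm xT}\ge0,$$
where $u:=x/P\le\omega(t)$. Since $\omega(K)=z/P$ and $zT=P-\delta$,
$$2\omega(K)(u_--u_+)=\frac{4u^2\delta(P-\delta)}{P^2-x^2T^2}=2u(u_++u_-)-4u_+u_- .$$
Therefore
$$u^2+\psi(K+t)+\psi(K-t)-2\psi(K)=(u-u_+-u_-)^2+2u_+u_-\ge0,$$
which proves (6).

*Case $I=\emptyset$.* We may assume that $\xi_d=K$. Write $e=(e',e_d)$ and $\xi=(\xi',K)$, and let $t:=\langle e',\xi'\rangle$. The symmetry $e\mapsto-e$ allows us to replace $\rho$ by $\psi$ in the sum. Applying (6) for each of the $m$ values of $e'$ gives the claim.

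*Case $|I|=1$, say $I=\{d\}$.* By the symmetry $e'\mapsto-e'$, the sum equals
$$\sum_{e'}\Big(\psi(t)+\tfrac12\big(\rho(K+t)+\rho(K-t)\big)\Big).$$
If $|t|\le K$, the summand is at least $2\psi(K)$, by (6) and $\rho\ge3\psi$ on $[0,\infty]$. If $|t|>K$, monotonicity of $\rho$ shows that the summand is at least $2\psi(t)\ge2\psi(K)$.

*Case $|I|\ge2$.* If $|I|=d$, all $2^d-1$ nonzero offsets have $\langle e,\xi\rangle\ge K$. The sum is then at least $3(2^d-1)\psi(K)\ge2m\psi(K)$.

It remains to consider $d=3$ and $I=\{1,2\}$, where we may assume that $0\le\xi_3\le K$. Seven offsets have $\langle e,\xi\rangle\ge K$. Two more have $\langle e,\xi\rangle=K-\xi_3\ge0$, and the pair $(0,0,\pm1)$ contributes $2\psi(\xi_3)\ge0$. The sum is at least $21\psi(K)\ge2m\psi(K)$. ∎

## Appendix B

This appendix contains the proofs of Theorem 7, Corollary 8 and Lemma 10.

*Proof of Theorem 7.* We index pixels by $x=j-c$. The function $H$ is continuous and strictly increasing along rays from the origin.

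*Lower bound.* Choose a norm $N$, smooth off the origin, with
$$(1+\theta/4)\|x\|_*\le N(x)\le(1+\theta/2)\|x\|_*.$$
By compactness and radial monotonicity, there is $\delta>0$ such that $H\ge s/(2\beta)+\delta$ outside the interior of $(1+\theta/4)\,\mathrm{conv}\,\mathcal W$. Put
$$v(x):=\ln\min_Qf-K\sqrt d\,r_1-N(x)-K\sqrt d\,\|x\|_2^2/\Delta ,$$
where $r_1$ is chosen below. Since $-\langle\nabla v(x),x\rangle\ge N(x)$, we have $H(\nabla v(x))\ge s/(2\beta)+\delta$ for $x\ne0$.

At interior pixels, Taylor's formula and the bound on $\rho'$ give
$$\mathcal Lv=H(\nabla v)+O(1/\|x\|_2+1/\Delta).$$
Thus, if $r_1$ and $\Delta$ are large enough, $\mathcal Lv>s/(2\beta)$ at all interior pixels with $\|x\|_2>r_1$. Every other pixel has $\|x\|_2\le r_1$ or $\|x\|_2\ge\Delta$, and there $f\ge e^v$ by (4). Lemma 3(a) gives $f\ge e^v$ everywhere. For large $C$ and $C\|x\|_2\le\Delta$, the quadratic term is at most $(\theta/2)\|x\|_*$, which proves the lower bound.

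*Upper bound.* Choose a finite set $\Xi\subset(1-\theta/2)\mathcal W$ such that
$$N'(x):=\max_{\xi\in\Xi}\langle\xi,x\rangle\ge(1-\theta)\|x\|_*\qquad\text{for all }x.$$
Then $H<s/(2\beta)$ on $\Xi$. Fix a target pixel $x_0$ and let $n:=N'(x_0)$. Define $G(t):=t$ for $t\le n$, and continue $G$ by $G'(t)=\max\{0,1-(t-n)/L\}$ for $t\ge n$. Put
$$v(x):=\ln\max_Qf+\max_QN'-G(N'(x)).$$
Then $f\le e^v$ on $Q$.

Let $\xi$ attain the maximum in $N'(x)$, and let $\kappa:=G'(N'(x))\in[0,1]$. Then
$$v(x+e)-v(x)\le-\kappa\langle\xi,e\rangle+\langle\xi,e\rangle^2/(2L).$$
At interior pixels, it follows that $\mathcal Lv\le H(\kappa\xi)+O(1/L)<s/(2\beta)$, for a large $L$ that does not depend on $n$. If $C(\|x_0\|_2+1)\le\Delta$ with $C$ large, then $v$ is constant near the boundary, so $\mathcal Lv=0$ there. Lemma 3(b) with $W=\Omega\setminus Q$ gives the upper bound at $x_0$. ∎

*Proof of Corollary 8.* By Theorem 5, $f^*>0$. Hence $\Phi$ is twice continuously differentiable near $f^*$, and $\nabla\Phi(f^*)=0$.

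The Hessian argument is that of [7, Appendix A]. Since $\varphi$ is homogeneous and $\rho'>0$, the form $x^\top\nabla^2R(f^*)x$ is a sum over edges of positive multiples of $(x_j/f_j^*-x_k/f_k^*)^2$. It therefore vanishes only on multiples of $f^*$. We have $A^\top g\ne0$, since otherwise $0$ would be the only minimizer. Consequently $(f^*)^\top\nabla^2F(f^*)f^*>0$. Thus $\nabla^2\Phi(f^*)$ is positive definite, and convexity gives uniqueness.

For convergence we use a Bregman distance, as in ordered-subsets mirror descent [16]. Let
$$\sigma_j(x):=\frac{\alpha_j\min\{x,U-x\}}{p_j},\qquad E(f):=\sum_j\int_{f_j^*}^{f_j}\frac{x-f_j^*}{\sigma_j(x)}\,dx ,$$
and put $\delta_k:=\max_i\|\alpha^{k,i}-\alpha\|$.

The iterates stay in $(0,U)^q$. On this set, each $\Phi_i$ is convex and has a bounded gradient, because $\rho$ is bounded. A subiteration therefore changes $f_j$ by $O(\lambda_k\sigma_j(f_j))$ before $P_t$ is applied. For large $k$, it follows that $P_t$ is inactive and that $\sigma_j$ changes by a factor $1+O(\lambda_k)$ along the step. Hence
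$$E(f^{k,i})-E(f^{k,i-1})=-\lambda_k\langle f^{k,i-1}-f^*,\nabla\Phi_i(f^{k,i-1})\rangle+O(\lambda_k^2+\lambda_k\delta_k).$$
Using convexity and $f^{k,i}-f^{k,0}=O(\lambda_k)$, and summing over $i$, we obtain
$$E(f^{k+1,0})\le E(f^{k,0})-\lambda_k\big(\Phi(f^{k,0})-\Phi(f^*)\big)+O(\lambda_k^2+\lambda_k\delta_k).$$

The error terms are summable and $E\ge0$. Therefore $E(f^{k,0})$ converges and $\liminf_k\Phi(f^{k,0})=\Phi(f^*)$. By uniqueness, a subsequence of $f^{k,0}$ tends to $f^*$, so the limit of $E(f^{k,0})$ is $0$. Since $E(f)$ is at least a positive multiple of $\|f-f^*\|_2^2$, all subiterates converge to $f^*$. ∎

*Proof of Lemma 10.* Take $c=0$ and let $\mathcal C:=\{-1,0,1\}^3$. We first prove that every finitely supported $w$ on $\mathbb Z^3$ satisfies
$$\sum_{j\in\mathcal C}w_j^2\le0.24\,D(w). \tag{7}$$
Let $T$ be convolution with the uniform distribution on $\mathcal C$. Then $D(w)=27\langle w,(I-T)w\rangle$, and the corresponding Green kernel is $\Gamma:=\frac1{27}\sum_{n\ge0}T^n$. For $z:=w\mathbf 1_{\mathcal C}$, the Cauchy–Schwarz inequality gives
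$$\|z\|_2^4=\langle z,w\rangle^2\le\langle z,\Gamma z\rangle D(w).$$
The kernel $\Gamma$ is symmetric and nonnegative, so it suffices to bound its row sums on $\mathcal C$ by $0.24$. These satisfy
$$\sum_{k\in\mathcal C}\Gamma(j,k)=\sum_{n\ge1}T^n(j,0)\le\sum_{n\ge1}\pi_n^3,$$
where $\pi_n$ is the largest point probability of a sum of $n$ independent uniform variables on $\{-1,0,1\}$.

We have $\pi_1=\pi_2=1/3$ and $\pi_3=7/27$. On $[0,2\pi/3]$, where $t^2<9/2$,
$$0\le\frac{1+2\cos t}3\le1-\frac{t^2}3+\frac{t^4}{36}\le1-\frac{t^2}3+\frac{t^4}{18}-\frac{t^6}{162}\le e^{-t^2/3}.$$
On $[2\pi/3,\pi]$, we have $|1+2\cos t|/3\le1/3$. Fourier inversion therefore gives
$$\pi_n\le\sqrt{3/(4\pi n)}+3^{-n-1},$$
which is at most $1/(2\sqrt n)$ for $n\ge4$. The bound $\pi_n\le1/(2\sqrt n)$ also holds for $n=2,3$. Thus
$$\sum_{n\ge1}\pi_n^3\le\frac1{27}+\frac{\zeta(3/2)-1}8<0.24,$$
which proves (7).

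Now let $w$ be defined on the cube $\Omega$. Let $\bar w$ be its mean and put $z:=w-\bar w$. The Sobolev–Poincaré inequality states that $\|z\|_6^2\le C_1D(w)$, with $C_1$ independent of the side of the cube. It follows from the scale-invariant inequality on a solid cube by trilinear interpolation.

Let $\chi$ be the cutoff (5), and suppose that the side of $\Omega$ is at least $2\ell+3$. In three dimensions,
$$\sum_{\{j,k\}}|\chi_j-\chi_k|^3=O(\Lambda_\ell^{-2}).$$
Write $\chi_jz_j-\chi_kz_k=\chi_j(z_j-z_k)+z_k(\chi_j-\chi_k)$. The triangle and Hölder inequalities give
$$D(\chi z)^{1/2}\le\big(1+O(\Lambda_\ell^{-2/3})\big)D(w)^{1/2}.$$
Extend $\chi z$ by zero and apply (7). Since $\chi\ge1-1/\Lambda_\ell$ on $\mathcal C$, a sufficiently large absolute constant $\ell$ gives
$$\sum_{j\in\mathcal C}z_j^2\le0.245\,D(w).$$
Finally, $w_j^2\le1.02\,z_j^2+51\,\bar w^2$ and $\bar w^2\le q^{-1}\sum_jw_j^2$. The lemma follows with $C_0=4\cdot27\cdot51$ and $n_0=2\ell+3$. ∎
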